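Claude

*Autonomous unpublished manuscript*

*Research article*

# Critical gains for open-loop equilibria of linear quadratic problems with time inconsistency

**Abstract:** For the deterministic finite-horizon linear quadratic problem with time inconsistency and monotone nonnegative weights, Ji constructed an open-loop equilibrium on the assumption that a nonsymmetric Riccati type equation is solvable. We determine, up to a constant factor, how small the squared $L^2$ gain $\kappa$ of the system must be for this assumption to hold automatically. In state dimension $n\ge3$, the condition $\kappa<(2n+1/2)^{-1/2}$ suffices on every horizon. On the other hand, there are problems without an equilibrium whose gain is below any given number larger than $(n-2)^{-1/2}$. The critical gain is asymptotic to $1/n$ for weights that are only dominated by their diagonal values, and to $\pi/\log n$ for the class of problems with one nonincreasing discount function. For hyperbolic discounting it equals $1$ in every dimension $n\ge3$.

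**Keywords:** time inconsistency; open-loop equilibrium control; Riccati type equation; small gain; nonexistence

## 1. Introduction

When a cost functional depends on the time at which it is evaluated, a plan that is optimal today may be abandoned tomorrow. Following Strotz [1], one then treats the decision makers at different times as players of a game and looks for an equilibrium. Convexity of each player's cost does not by itself provide one, so existence is a real question even for linear quadratic (LQ) problems.

For closed-loop equilibria, Yong [2] and Cai et al. [3] solved the deterministic LQ problem on a finite horizon. The Riccati equation in [3] is symmetric, and for monotone weights it is solvable without any smallness condition. On an infinite horizon, Chen et al. [4] recently gave both existence results and counterexamples for time-invariant linear closed-loop equilibria.

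Open-loop equilibria were introduced by Hu et al. [5, 6], who proved existence and uniqueness for a scalar state and deterministic coefficients. In higher dimensions, Ni et al. [7] characterized existence in discrete time by Riccati equations, and Hamaguchi [8] proved solvability on short horizons. For stationary policy games with finitely many players, Okano [9] related nonexistence to a winding number, which vanishes when cross effects are small.

The closest work is that of Ji [10]. It assumes that the state weights increase with the evaluation time, reduces the LQ problem to a two-point boundary value problem, and constructs an equilibrium provided that a nonsymmetric Riccati type equation has a solution. It does not decide when that equation is solvable, or what monotonicity contributes.

We give quantitative answers to both questions. Let $\kappa$ be the largest ratio of undiscounted state cost to undiscounted control cost for the system started at rest. The *critical gain* $\kappa^*$ of a class of problems is the largest number such that $\kappa<\kappa^*$ guarantees unique equilibria and a solution of the Riccati type equation throughout the class. Under the standing assumptions of Section 2, and in state dimension $n\ge3$, we prove the following.

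| Assumption on the weights | Value of $1/\kappa^*$ |
|---|---|
| State weights dominated by their diagonal values | between $n-2$ and $n-\frac12$ |
| Monotone state weights, as in [10] | between $\sqrt{n-2}$ and $\sqrt{2n+\frac12}$ |
| One nonincreasing discount function, worst case over that function | $\frac1\pi\log n+O(1)$ |
| One fixed convex discount function tending to $0$ subexponentially, such as $1/(1+r)$ | exactly $1$ |

The sufficient conditions place no separate restriction on the horizon, the coefficients or the derivatives of the weights. The second row shows that no dimension-free bound on $\kappa$, however small, can replace the solvability assumption of [10]. The two bounds in that row differ asymptotically by a factor $\sqrt2$, and we do not close this gap.

Several ingredients have classical sources. For time-invariant systems of order $n$, the $L^1$ norm of the impulse response is at most about $2n$ times the $H^\infty$ norm [11, 12], and all-pass systems with widely separated poles are the known extremal examples. We need a time-varying estimate of this kind, together with a refinement that yields $\sqrt n$. We obtain both by differentiating the fidelity of two Gramians, a matrix function studied in [13]. The constant $1/\pi$ is that of triangular truncation [14, 15] and of Landau's theorem on partial sums of bounded power series [16]. Our examples start from slowly varying approximate eigenvectors, as in the theory of Toeplitz pseudospectra [17].

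Section 2 states the problem. Section 3 proves existence below the critical gain, and Section 4 constructs the problems without an equilibrium.

## 2. Problem setting

Let $T>0$ and $D[0,T]=\{(t,s):0\le t\le s\le T\}$. For $(t,x)\in[0,T)\times\mathbb R^n$ and $u\in L^2([t,T];\mathbb R^m)$, consider the system

$$\dot Y(s)=A(s)Y(s)+B(s)u(s),\qquad Y(t)=x, \tag{2.1}$$

with the cost functional

$$\mathbb K(t,x;u)=\int_t^T\big[\langle L(t,s)Y(s),Y(s)\rangle+\langle M(t,s)u(s),u(s)\rangle\big]ds+\langle N(t)Y(T),Y(T)\rangle. \tag{2.2}$$

As in [10], we call this **Problem (TILQ)**. The following assumptions hold throughout.

(Q1) $A\in L^1([0,T];\mathbb R^{n\times n})$ and $B\in L^2([0,T];\mathbb R^{n\times m})$.

(Q2) $M$ is continuous, symmetric and positive definite on $D[0,T]$.

(Q3) $L$ and $N$ are continuous, symmetric and positive semidefinite, and the derivatives $L_t=\partial L/\partial t$ and $\dot N$ exist and are continuous.

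We compare the monotonicity assumption (Q4) of [10] with its consequence (Q4′).

(Q4) $L_t(t,s)\ge0$ and $\dot N(t)\ge0$ on $D[0,T]$.

(Q4′) $L(t,s)\le L(s,s)$ and $N(t)\le N(T)$ on $D[0,T]$.

A *discount function* is a $C^1$ function $\lambda:[0,\infty)\to(0,1]$ with $\lambda(0)=1$. It is *subexponential* if $r^{-1}\log\lambda(r)\to0$ as $r\to\infty$. The problem is *$\lambda$-discounted* if

$$L(t,s)=\lambda(s-t)L(s,s),\quad M(t,s)=\lambda(s-t)M(s,s),\quad N(t)=\lambda(T-t)N(T).$$

Such a problem satisfies (Q4′), and it satisfies (Q4) when $\lambda$ is nonincreasing.

**Definition 2.1.** [5, 10] Let $\bar u\in L^2([\tau,T];\mathbb R^m)$ have the trajectory $\bar Y$ with $\bar Y(\tau)=x$. Let $u^{\varepsilon,t,v}$ equal $v$ on $(t,t+\varepsilon]$ and $\bar u$ elsewhere. Then $\bar u$ is an *equilibrium control* for $(\tau,x)$ if, for almost every $t\in[\tau,T)$ and every $v\in\mathbb R^m$,

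$$\liminf_{\varepsilon\searrow0}\frac{\mathbb K(t,\bar Y(t);u^{\varepsilon,t,v})-\mathbb K(t,\bar Y(t);\bar u)}{\varepsilon}\ge0. \tag{2.3}$$

We allow a null set of times because $B$ and $\bar u$ are only square integrable. The nonexistence results below hold a fortiori if (2.3) is required at every time.

Let $\Phi_A(s,t)$ be the transition matrix of $A$, and put $S(t)=B(t)M^{-1}(t,t)B^\top(t)$. The Riccati type equation of [10], for an absolutely continuous $\Gamma:[0,T]\to\mathbb R^{n\times n}$, is

$$\dot\Gamma+\Gamma A+A^\top\Gamma+\bar L-\Gamma S\Gamma=0,\qquad\Gamma(T)=N(T), \tag{2.4}$$

where

$$\bar L(t)=L(t,t)-\Phi_A^\top(T,t)\dot N(t)\hat\Phi(T,t)-\int_t^T\Phi_A^\top(s,t)L_t(t,s)\hat\Phi(s,t)\,ds$$

and $\hat\Phi$ is the transition matrix of $A-S\Gamma$. In [10] transition matrices are written as exponentials of integrals. We do not use that formula, which can fail for noncommuting coefficients.

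**Definition 2.2.** Problem (TILQ) is *regular* if (2.4) has a unique solution and every initial pair has a unique equilibrium control, given by

$$\bar u(t)=-M^{-1}(t,t)B^\top(t)\Gamma(t)\bar Y(t).$$

It is *singular* if (2.4) has no solution on $[0,T]$ and, for all $x$ outside a proper subspace of $\mathbb R^n$, the pair $(0,x)$ has no equilibrium control.

**Definition 2.3.** Put $\|u\|_M^2=\int_0^T\langle M(s,s)u(s),u(s)\rangle ds$. The *gain* of the problem is the least $\kappa\ge0$ such that

$$\int_0^T\langle L(s,s)Y(s),Y(s)\rangle ds+\langle N(T)Y(T),Y(T)\rangle\le\kappa\|u\|_M^2 \tag{2.5}$$

for every $u$, where $Y(0)=0$. The *critical gain* $\kappa^*$ of a class of problems is the infimum of the gains of its members that are not regular.

For example, suppose that $N=0$, that $A$, $B$, $L(s,s)=L_0$ and $M(s,s)=M_0$ are constant, and that $A$ is Hurwitz. Then, for every $T$, the gain is at most the squared $H^\infty$ norm of $L_0^{1/2}(pI-A)^{-1}BM_0^{-1/2}$.

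## 3. Equilibrium control

For a continuous function $Y$, define

$$\varpi[Y](t)=\int_t^T\Phi_A^\top(s,t)L(t,s)Y(s)\,ds+\Phi_A^\top(T,t)N(t)Y(T).$$

At every $L^2$-Lebesgue point $t$ of $B$ and $\bar u$, expanding the cost shows that the quotient in (2.3) tends to

$$\big\langle M(t,t)(v+\bar u(t))+2B^\top(t)\varpi[\bar Y](t),\ v-\bar u(t)\big\rangle.$$

This gives the characterization in [10, Theorem 4.1]: $\bar u$ is an equilibrium control if and only if

$$M(t,t)\bar u(t)+B^\top(t)\varpi[\bar Y](t)=0\quad\text{a.e.} \tag{3.1}$$

For $u\in L^2([0,T];\mathbb R^m)$, let $Y$ be its trajectory with $Y(0)=0$, and set

$$\mathcal Ru=B^\top\varpi[Y],\qquad q(u)=\int_0^T\langle\mathcal Ru,u\rangle\,dt.$$

The operator $\mathcal R$ does not depend on $M$. The next proposition adapts the classical linearization of Riccati equations, known as Radon's lemma.

**Proposition 3.1.** Let (Q1)–(Q3) hold.

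1) If $\|u\|_M^2+q(u)>0$ for all $u\ne0$, then the problem is regular.

2) If $M(t,t)u(t)+(\mathcal Ru)(t)=0$ a.e. for some $u\neq0$, then the problem is singular.

*Proof.* By (3.1), the equilibrium trajectories are the solutions of

$$\dot Y=AY-S\varpi[Y]. \tag{3.2}$$

There is a constant $c$ with $|\varpi[Y](t)|\le c\max_{[t,T]}|Y|$. Given $Y(T)=\xi$, the integral form of (3.2) is therefore a contraction on $C([\tau,T];\mathbb R^n)$ for the norm

$$\sup_t|Y(t)|\exp\Big(-2\int_t^T(|A|+c|S|)\,ds\Big).$$

Write its unique solution as $Y(t)=X(t)\xi$, and put $\Pi=\varpi[X]$. The equilibria for $(\tau,x)$ correspond bijectively to the solutions $\xi$ of $X(\tau)\xi=x$.

We claim that (2.4) is solvable if and only if every $X(t)$ is invertible, and that its solution is then $\Pi X^{-1}$. Suppose first that every $X(t)$ is invertible, and let $\Gamma=\Pi X^{-1}$. Then $\dot X=(A-S\Gamma)X$, so $\hat\Phi(s,t)=X(s)X^{-1}(t)$. Differentiating $\varpi[X]$ gives

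$$\dot\Pi=-A^\top\Pi-\bar LX,\qquad\Pi(T)=N(T), \tag{3.3}$$

and (2.4) follows. Conversely, let $\Gamma$ solve (2.4) and put $\tilde X(t)=\hat\Phi(t,T)$. Both $\Gamma\tilde X$ and $\varpi[\tilde X]$ solve (3.3) with $\tilde X$ in place of $X$, so they coincide. Hence $\tilde X$ solves (3.2), and $\tilde X=X$. This proves the claim.

1) Suppose $X(\tau)\xi=0$ with $\tau<T$. Extend the corresponding equilibrium control on $[\tau,T]$ by zero to $[0,T]$. By (3.1), the extension $u$ satisfies $\|u\|_M^2+q(u)=0$. Thus $u=0$, and so $\xi=0$. Every $X(\tau)$ is therefore invertible, which gives regularity.

2) The control $u$ is a nonzero equilibrium for $(0,0)$, so $X(0)$ is not invertible. Its range is a proper subspace, and the claim excludes a solution of (2.4). ∎

To estimate $q$, we remove $A$ and $M$ and turn the terminal cost into a running cost. Let $\kappa>0$ satisfy (2.5). Put $T'=T+1$ and $\bar s=\min(s,T)$. Define

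$$b(t)=\Phi_A(0,t)B(t)M^{-1/2}(t,t)\quad(t\le T),\qquad b(t)=0\quad(t>T),$$

and, for $0\le t\le s\le T'$,

$$E(t,s)=\frac1\kappa\begin{cases}\Phi_A^\top(s,0)L(t,s)\Phi_A(s,0),&s\le T,\\ \Phi_A^\top(T,0)N(\bar t)\Phi_A(T,0),&s>T,\end{cases}\qquad C(s)=E(s,s)^{1/2}.$$

Let $y(t)=M^{1/2}(t,t)u(t)$, extended by zero, and set

$$x(s)=\int_0^sb(t)y(t)\,dt,\qquad(Gy)(s)=C(s)x(s).$$

Then $Y(s)=\Phi_A(s,0)x(s)$ for $s\le T$. With norms taken in $L^2(0,T')$, we have

$$\|y\|=\|u\|_M,\qquad\|G\|\le1,\qquad\frac{q(u)}\kappa=\iint\langle E(t,s)x(s),\dot x(t)\rangle\,dt\,ds. \tag{3.4}$$

In this section, double integrals are over $0<t<s<T'$.

**Proposition 3.2.** Let (Q1)–(Q3) hold and $\|y\|=1$. Then

$$\iint|C(s)x(s)|\,|C(s)\dot x(t)|\,dt\,ds\le2n\|Gy\|, \tag{3.5}$$

$$\iint|C(s)(x(s)-x(t))|\,|C(s)\dot x(t)|\,dt\,ds\le2n. \tag{3.6}$$

*Proof.* For positive semidefinite $n\times n$ matrices, consider the fidelity

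$$f(P,W)=\operatorname{tr}\big[(P^{1/2}WP^{1/2})^{1/2}\big].$$

It is the sum of the singular values of $W^{1/2}P^{1/2}$, so it is continuous and symmetric in $P$ and $W$. For positive definite $P$ and $W$, let

$$Z=P^{-1/2}(P^{1/2}WP^{1/2})^{1/2}P^{-1/2}. \tag{3.7}$$

This is the unique positive definite solution of $ZPZ=W$, so exchanging $P$ and $W$ replaces $Z$ by $Z^{-1}$. From $d\operatorname{tr}V^{1/2}=\frac12\operatorname{tr}(V^{-1/2}dV)$ and the symmetry of $f$, we obtain

$$df=\tfrac12\operatorname{tr}(Z\,dP)+\tfrac12\operatorname{tr}(Z^{-1}dW). \tag{3.8}$$

Introduce the Gramians

$$P_\delta(t)=\delta I+\int_0^tbb^\top dr,\qquad W_\delta(s)=\delta I+\int_s^{T'}C^2\,dr.$$

Applying $\|G\|\le1$ to the inputs $1_{(0,t)}b^\top\xi$ gives $P_0(t)W_0(t)P_0(t)\le P_0(t)$. Hence $P_0^{1/2}W_0P_0^{1/2}\le I$ at each time $t$, and $f(P_0(t),W_0(t))\le n$. Fix $n'>n$. By uniform continuity, we can choose $\delta>0$ such that $f(P_\delta(t),W_\delta(t))\le n'$ for all $t$.

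Let $Z(t,s)$ be the matrix (3.7) for the pair $(P_\delta(t),W_\delta(s))$, and put

$$\alpha(t,s)=\tfrac12\operatorname{tr}\big(b^\top(t)Z(t,s)b(t)\big),\qquad\beta(t,s)=\tfrac12\operatorname{tr}\big(C(s)Z^{-1}(t,s)C(s)\big).$$

By (3.8), $\alpha$ and $-\beta$ are the partial derivatives of the nonnegative function $f(P_\delta(t),W_\delta(s))$ in $t$ and $s$. Therefore

$$\int_0^s\alpha(t,s)\,dt\le n',\qquad\int_t^{T'}\beta(t,s)\,ds\le n'. \tag{3.9}$$

The factorization $Cb=(CZ^{-1/2})(Z^{1/2}b)$ gives $|C(s)\dot x(t)|\le2\sqrt{\alpha\beta}\,|y(t)|$. For every measurable $\phi(t,s)\ge0$, the Cauchy–Schwarz inequality and (3.9) now yield

$$\iint\phi\,|C(s)\dot x(t)|\,dt\,ds\le2\sqrt{n'}\Big(\iint\alpha\phi^2\,dt\,ds\Big)^{1/2}. \tag{3.10}$$

For $\phi=|C(s)x(s)|$, the last double integral is at most $n'\|Gy\|^2$. Letting $n'\downarrow n$ proves (3.5).

Now take $\phi=|C(s)(x(s)-x(t))|$. Applying $\|G\|\le1$ to $1_{(t,r)}y$ gives

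$$\int_t^r\phi^2(t,s)\,ds\le\int_t^r|y(s)|^2ds,\qquad t\le r\le T'. \tag{3.11}$$

The matrix square root is monotone and $W_\delta$ is nonincreasing. By (3.7), $\alpha(t,\cdot)$ is nonincreasing, so its superlevel sets are intervals with left endpoint $t$. Integrating (3.11) over the levels gives

$$\int_t^{T'}\alpha(t,s)\phi^2(t,s)\,ds\le\int_t^{T'}\alpha(t,s)|y(s)|^2ds.$$

We integrate in $t$ and use (3.9) to get $\iint\alpha\phi^2\le n'$. Then (3.10) proves (3.6) as $n'\downarrow n$. ∎

For $0\le\ell<1$, define

$$\gamma_\ell=\max_{0\le\zeta\le1}\big[(1-\ell)\zeta-\ell\zeta^2\big]=\begin{cases}1-2\ell,&\ell\le1/3,\\(1-\ell)^2/(4\ell),&\ell\ge1/3.\end{cases}$$

**Theorem 3.3.** Let (Q1)–(Q3) hold and $n\ge1$. Problem (TILQ) is regular if its gain satisfies $\gamma\kappa<1$, where one may take

1) $\gamma=n-\frac12$ under (Q4′);

2) $\gamma=\sqrt{2n+\frac12}$ under (Q4);

3) $\gamma=3+\frac1\pi\log n$ if the problem is $\lambda$-discounted and $\lambda$ is nonincreasing;

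4) $\gamma=\gamma_\ell$ if the problem is $\lambda$-discounted, $\lambda$ is convex and $\ell=\lim_{r\to\infty}\lambda(r)<1$.

*Proof.* If $\kappa=0$, replace it by a small positive number. By Proposition 3.1, it suffices to show that $q(u)/\kappa\ge-\gamma$ when $\|y\|=1$. Put $\zeta=\|Gy\|\le1$.

In all four cases $0\le E(t,s)\le C^2(s)$. The Cauchy–Schwarz inequality for the forms $E$ and $C^2-E$ gives

$$\big|2\langle E\xi,\eta\rangle-\langle C\xi,C\eta\rangle\big|\le|C\xi|\,|C\eta|,\qquad\xi,\eta\in\mathbb R^n. \tag{3.12}$$

1) By (3.4), (3.12) and (3.5),

$$2q(u)/\kappa\ge\zeta^2-2n\zeta\ge1-2n.$$

2) Fix $s$. The function $E(\cdot,s)$ is Lipschitz and nondecreasing, so

$$[\xi,\eta]_s=\langle E(0,s)\xi(0),\eta(0)\rangle+\int_0^s\langle E_t(t,s)\xi(t),\eta(t)\rangle\,dt$$

is a positive semidefinite form on $C([0,s];\mathbb R^n)$. Take $\xi(t)\equiv x(s)$ and $w(t)=x(s)-x(t)$. Since $w(s)=0$, integration by parts gives

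$$[\xi,\xi]_s=|C(s)x(s)|^2,\qquad[\xi,w]_s=\int_0^s\langle E(t,s)x(s),\dot x(t)\rangle\,dt.$$

In the same way, using (3.12), $\dot w=-\dot x$ and $w(0)=x(s)$,

$$[w,w]_s=2\int_0^s\langle Ew,\dot x\rangle\,dt\le\tfrac12|C(s)x(s)|^2+\int_0^s|C(s)w(t)|\,|C(s)\dot x(t)|\,dt.$$

By (3.6), $\int_0^{T'}[w,w]_s\,ds\le\frac12\zeta^2+2n$. Hence

$$\frac{|q(u)|}\kappa\le\int_0^{T'}[\xi,\xi]_s^{1/2}[w,w]_s^{1/2}\,ds\le\zeta\sqrt{\tfrac12\zeta^2+2n}\le\sqrt{2n+\tfrac12}.$$

3) The kernel of $G$ is $C(s)b(t)1_{\{t<\bar s\}}$. Let $G_\lambda$ be obtained by multiplying this kernel by $\lambda(\bar s-t)$. For a $\lambda$-discounted problem,

$$q(u)/\kappa=\langle Gy,G_\lambda y\rangle. \tag{3.13}$$

Let $G^\tau$ be obtained by restricting the kernel of $G$ to $\bar s-t<\tau$. Then

$$G_\lambda=\lambda(T)G+\int_0^T(-\lambda'(\tau))G^\tau\,d\tau$$

is a convex combination. It is enough to prove $\|G^\tau\|\le3+\frac1\pi\log n$.

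Put $I_k=[k\tau,(k+1)\tau)$ and $I_k'=\{s:\bar s\in I_k\}$. The kernel of $G^\tau$ is supported on the sets $I_k\times I_k'$ and $I_k\times I_{k+1}'$. On the first family it agrees with that of $G$, and these blocks form a direct sum of norm at most $1$.

The second family also forms a direct sum, so we may fix $k$. The operator $H=1_{I'_{k+1}}G1_{I_k}$ has kernel $C(s)b(t)$. It is a contraction of rank at most $n$, so its Hilbert–Schmidt norm is at most $\sqrt n$. The corresponding block of $G^\tau$ is $\frac12(H+\tilde H)$, where $\tilde H$ has the kernel of $H$ with its sign reversed on $\{t\le\bar s-\tau\}$.

Take real unit vectors $v\in L^2(I_k)$ and $z\in L^2(I'_{k+1})$. Cut $I_k$ into consecutive intervals $U_1,\dots,U_n$ so that each $v_j=1_{U_j}v$ has norm $n^{-1/2}$. Let $z_j$ be the restriction of $z$ to $\{s:\bar s-\tau\in U_j\}$, and let $H_{jj}$ be the diagonal blocks of $H$ for these partitions. The diagonal terms of $\langle\tilde Hv,z\rangle$ contribute at most

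$$n^{-1/2}\sum_j\|H_{jj}\|_{HS}\|z_j\|\le1$$

in absolute value. The other terms add up to $\sum_{j,j'}\operatorname{sgn}(j-j')\langle Hv_j,z_{j'}\rangle$.

We bound this sum by the cotangent formula familiar from triangular truncation (cf. [15]). With $\theta_l=(2l-1)\pi/n$,

$$\operatorname{sgn}(j)=\frac1n\sum_{l=1}^n\cot(\theta_l/2)\sin(j\theta_l),\qquad|j|<n.$$

For $j\ge1$ this follows by averaging $\cot(\theta/2)\sin j\theta=1+2\sum_{r=1}^{j-1}\cos r\theta+\cos j\theta$ over the points $\theta_l$. The vectors $\sum_je^{ij\theta}v_j$ and $\sum_je^{ij\theta}z_j$ have norm $1$, and $H$ is a contraction. The sum is therefore bounded in absolute value by

$$\frac1n\sum_{l=1}^n|\cot(\theta_l/2)|\le\frac4\pi\sum_{1\le l\le n/2}\frac1{2l-1}\le\frac4\pi+\frac2\pi\log n.$$

Altogether,

$$\|G^\tau\|\le1+\frac12+\frac12\Big(1+\frac4\pi+\frac2\pi\log n\Big)\le3+\frac1\pi\log n.$$

4) Write $\lambda=\ell+(1-\ell)\tilde\lambda$. The function $\tilde\lambda$ is continuous and convex on $[0,\infty)$, equals $1$ at $0$, and tends to $0$. Pólya's theorem [18] states that for such a function $\tilde\lambda(|r|)=\int e^{i\theta r}\,d\sigma(\theta)$ with a probability measure $\sigma$. Thus $G_{\tilde\lambda}$ is an average of the contractions $e^{i\theta\bar s}Ge^{-i\theta t}$. By (3.13),

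$$q(u)/\kappa\ge\ell\zeta^2-(1-\ell)\zeta\ge-\gamma_\ell.\qquad∎$$

## 4. LQ problems without equilibrium control

We now show how little Theorem 3.3 can be improved. Each example consists of a stable time-invariant system and one additional state.

A *plant of order $d$* is given by a Hurwitz matrix $A_0\in\mathbb R^{d\times d}$ and vectors $b_0,c_1,\dots,c_J\in\mathbb R^d$. Its impulse response $h$ and transfer function $g$ have the components

$$h_k(r)=c_k^\top e^{rA_0}b_0,\qquad g_k(p)=\int_0^\infty e^{-pr}h_k(r)\,dr.$$

We write $\|g\|_\infty=\sup_{\omega\in\mathbb R}|g(i\omega)|$, with the Euclidean norm of $\mathbb C^J$.

**Proposition 4.1.** Consider a plant of order $d$ and discount functions $\lambda_0,\dots,\lambda_J$, with $\lambda_0$ subexponential. Suppose that

$$\Lambda:=-\sum_{k=1}^Jg_k(0)\int_0^\infty\lambda_k(r)h_k(r)\,dr>0,$$

and let $\kappa_0>\|g\|_\infty^2/\Lambda$. For every sufficiently large $T$, there are continuous functions $\chi$ and $\mu>0$ such that the problem in dimension $d+1$ with

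$$A=\begin{pmatrix}A_0&0\\0&0\end{pmatrix},\qquad B(t)=\begin{pmatrix}b_0\\\chi(t)\end{pmatrix},\qquad M(t,s)=\lambda_0(s-t)\mu(s),$$

$$L(t,s)=\begin{pmatrix}\sum_{k=1}^J\lambda_k(s-t)c_kc_k^\top&0\\0&0\end{pmatrix},\qquad N(t)=\begin{pmatrix}0&0\\0&\lambda_0(T-t)\end{pmatrix}$$

is singular and has gain less than $\kappa_0$.

*Proof.* We find a positive control $u$ for which $\mathcal Ru$ is negative everywhere, and then choose $\mu$ so that $\mu u+\mathcal Ru=0$.

Put $\Theta(r,r')=\sum_{k=1}^J\lambda_k(r)h_k(r)h_k(r')$. This function decays exponentially in $r+r'$, and its integral over $(0,\infty)^2$ is $-\Lambda$. For the data above, $\mathcal R=\mathcal R_1+\mathcal R_2$, where

$$(\mathcal R_1u)(t)=\int_0^{T-t}\!\!\int_0^{t+r}\Theta(r,r')u(t+r-r')\,dr'\,dr,$$

$$(\mathcal R_2u)(t)=\lambda_0(T-t)\chi(t)\int_0^T\chi u\,ds.$$

Fix $0<\varepsilon<\Lambda/2$. Choose $\eta>0$, independently of $T$, such that

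$$\int_0^\infty\!\!\int_0^\infty|\Theta|\big(e^{\eta(r+r')}-1\big)\le\varepsilon,\qquad c:=\int_0^\infty\!\!\int_0^\infty|\Theta|e^{2\eta(r+r')}<\infty.$$

Let $u(t)=1/\cosh(\eta(t-T/2))$ for $t\in\mathbb R$. Since $|\dot u/u|\le\eta$,

$$|u(t+r-r')-u(t)|\le\big(e^{\eta(r+r')}-1\big)u(t).$$

The integral defining $\mathcal R_1u$, extended to the whole quadrant, is thus at most $-(\Lambda-\varepsilon)u(t)$. On the added region, $r+r'\ge\min(t,T-t)$. There we have

$$u(t+r-r')\le2e^{-\eta T/2}e^{\eta\min(t,T-t)}e^{\eta(r+r')}\le2e^{-\eta T/2}e^{2\eta(r+r')}.$$

It follows that

$$\mathcal R_1u\le-(\Lambda-\varepsilon)u+2ce^{-\eta T/2}\quad\text{on }[0,T]. \tag{4.1}$$

The additional state absorbs the last term. Take $\chi=(u-\frac12)/T$. As $T\to\infty$,

$$e_T:=\int_0^T\big(u-\tfrac12\big)u\,dt\longrightarrow\frac{2-\pi/2}\eta>0.$$

For large $T$, therefore,

$$\mathcal R_2u=\frac{e_T}{T^2}\lambda_0(T-t)\big(u-\tfrac12\big)\le\frac{e_T}{T^2}u-\frac{e_T}{2T^2}\min_{[0,T]}\lambda_0. \tag{4.2}$$

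Since $\lambda_0$ is subexponential, $\min_{[0,T]}\lambda_0=e^{-o(T)}$. Adding (4.1) and (4.2) gives $\mathcal Ru\le-(\Lambda-2\varepsilon)u$ on $[0,T]$ for all large $T$.

Set $\mu=-\mathcal Ru/u$. This function is continuous and at least $\Lambda-2\varepsilon$. The problem is singular by Proposition 3.1. Plancherel's theorem for the running cost and the Cauchy–Schwarz inequality for the terminal cost give

$$\kappa\le\frac{\|g\|_\infty^2+\|\chi\|_{L^2}^2}{\Lambda-2\varepsilon}\le\frac{\|g\|_\infty^2+1/T}{\Lambda-2\varepsilon}.$$

This is less than $\kappa_0$ when $\varepsilon$ is small and $T$ is large. ∎

It remains to find plants with $\|g\|_\infty$ close to $1$ and $\Lambda$ large. The first family takes prescribed values on separate time scales.

**Proposition 4.2.** Let $v_1,\dots,v_d\in\mathbb R^J$ have norm at most $1$, and let $v_0=0$. For $0<\delta<1$, put $a_j=\delta^{2j-3}$ and $\rho_j=\delta^{2j-2}$. Then

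$$g(p)=\sum_{j=1}^d(v_j-v_{j-1})\frac{a_j}{p+a_j}$$

is the transfer function of a plant of order $d$, and $g(0)=v_d$. As $\delta\to0$,

$$\|g\|_\infty\le1+O(\delta),\qquad g(\rho_k)\to v_k,\qquad\int_0^{1/\rho_k}h\,dr\to v_k\qquad(1\le k\le d).$$

*Proof.* Take $A_0=-\operatorname{diag}(a_j)$ and $b_0=(a_1,\dots,a_d)^\top$, and let the $j$th entry of $c_k$ be the $k$th entry of $v_j-v_{j-1}$. Then $h(r)=\sum_j(v_j-v_{j-1})a_je^{-a_jr}$. The two limits follow from $\rho_k/a_j\le\delta$ for $j\le k$ and $a_j/\rho_k\le\delta$ for $j>k$.

Given $\omega$, choose $k\in\{1,\dots,d\}$ with $\rho_k\le|\omega|\le\rho_{k-1}$, omitting the upper bound if $k=1$ and the lower bound if $k=d$. The factor $a_j/(i\omega+a_j)$ is within $\delta$ of $1$ for $j<k$, and within $\delta$ of $0$ for $j>k$. Hence

$$\Big|g(i\omega)-\frac{a_kv_k+i\omega v_{k-1}}{a_k+i\omega}\Big|\le2d\delta.$$

Since the vectors are real, the fraction has squared norm $(a_k^2|v_k|^2+\omega^2|v_{k-1}|^2)/(a_k^2+\omega^2)\le1$. ∎

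The second family has a step response with a logarithmically large excursion.

**Proposition 4.3.** For every integer $\nu\ge1$, there is a plant with $J=1$ and order at most $2\nu+1$ such that

$$\|g\|_\infty=g(0)=1,\qquad\int_0^1h\,dr=-\frac1\pi\log\nu+O(1),$$

with an absolute implied constant.

*Proof.* Put $\omega_k=(2k+\frac12)\pi$ and

$$\Psi(p)=\sum_{k=0}^{\nu-1}\Big(\frac2{p-i\omega_k}+\frac2{p+i\omega_k}\Big),\qquad g(p)=\frac\nu{\nu+p}\cdot\frac{1-\Psi(p)}{1+\Psi(p)}.$$

In the open right half-plane $\operatorname{Re}\Psi>0$, so $|g(p)|\le\nu/|\nu+p|\le1$. Thus $g$ is a real, strictly proper rational function of degree at most $2\nu+1$, with no poles in the closed right half-plane. Its minimal realization is a plant, and $g(0)=1$.

On the imaginary axis, $\Psi(i\omega)=i\psi(\omega)$ with

$$\psi(\omega)=2\sum_{k=0}^{\nu-1}\Big(\frac1{\omega_k-\omega}-\frac1{\omega_k+\omega}\Big).$$

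The partial fraction expansion of the tangent reads

$$\tan\Big(\frac\omega2+\frac\pi4\Big)=2\sum_{k=0}^\infty\Big(\frac1{\omega_k-\omega}-\frac1{\omega_k+\pi+\omega}\Big).$$

For $1\le\omega\le\nu$ away from the common poles, the difference is

$$\sum_{k\ge0}\frac{2\pi}{(\omega_k+\omega)(\omega_k+\pi+\omega)}+\sum_{k\ge\nu}\frac{4\omega}{\omega_k^2-\omega^2}=O\Big(\frac1\omega+\frac\omega\nu\Big).$$

The map $z\mapsto(1-iz)/(1+iz)$ is $2$-Lipschitz on $\mathbb R$ and sends $\tan\theta$ to $e^{-2i\theta}$. Therefore

$$e^{i\omega}g(i\omega)=-i+O(1/\omega+\omega/\nu),\qquad1\le\omega\le\nu.$$

For $0<\omega\le1$ we have $\psi(\omega)=O(\omega)$, so $e^{i\omega}g(i\omega)=1+O(\omega)$. For $\omega\ge\nu$ we have $|g(i\omega)|\le\nu/\omega$.

Finally, $\operatorname{Im}(e^{i\omega}g(i\omega))=\int_0^\infty h(r)\sin(\omega(1-r))\,dr$. Dirichlet's integral and the three estimates give

$$\int_0^1h\,dr=\frac{g(0)}2+\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{i\omega}g(i\omega)\big)\frac{d\omega}\omega=-\frac1\pi\log\nu+O(1).\qquad∎$$

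**Theorem 4.4.** Let $n\ge3$. In each case below, and for every $\kappa_0>1/\gamma$, there is a singular problem in dimension $n$ that satisfies (Q1)–(Q3) and has a scalar control, constant $A$ and gain less than $\kappa_0$.

1) $\gamma=n-2$, and the problem is $\lambda$-discounted for some discount function $\lambda$. In particular, it satisfies (Q4′).

2) $\gamma=\sqrt{n-2}$, and the problem satisfies (Q4).

3) $\gamma=\frac1\pi\log n-c_*$, provided this is positive, and the problem is $\lambda$-discounted for some nonincreasing $\lambda$. Here $c_*$ is an absolute constant.

4) $\gamma=\gamma_\ell$, and the problem is $\lambda$-discounted, where $\lambda$ is any prescribed convex subexponential discount function with limit $\ell<1$.

*Proof.* We apply Proposition 4.1. If $d+1<n$, we add constant state coordinates that do not enter the cost. This changes neither $\mathcal R$ nor the gain. In cases 1, 3 and 4 we take $J=1$ and $\lambda_0=\lambda_1=\lambda$, so the problem is $\lambda$-discounted.

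1) Use Proposition 4.2 with $d=n-1$ and $v_j=(-1)^{d-j}$. Then $\int_0^\infty h=g(0)=1$, while

$$\int_0^\infty|h|\,dr\ge\sum_{j=1}^d|v_j-v_{j-1}|-o(1)=2d-1-o(1)$$

as $\delta\to0$. Hence $-\int_{\{h<0\}}h\ge n-2-o(1)$. For fixed $\delta$, the indicator of $\{h<0\}$ can be approximated in $L^1(|h|\,dr)$ by smooth discount functions $\lambda$, each bounded away from zero. So $\Lambda/\|g\|_\infty^2$ can be made larger than any number below $n-2$.

2) Use Proposition 4.2 with $d=n-1$ and $J=n-2$. Let $v_1,\dots,v_J$ be the standard basis of $\mathbb R^J$, and let $v_d=-J^{-1/2}(1,\dots,1)^\top$. Choose $\lambda_0\equiv1$ and $\lambda_k(r)=e^{-\rho_kr}$ for $1\le k\le J$. Then (Q4) holds. As $\delta\to0$,

$$\Lambda=\frac1{\sqrt J}\sum_{k=1}^Jg_k(\rho_k)\longrightarrow\sqrt{n-2},\qquad\|g\|_\infty\longrightarrow1.$$

3) By increasing $c_*$, we may assume $n\ge4$. Use Proposition 4.3 with $\nu=\lfloor n/2\rfloor-1$. Let $\lambda$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $\varepsilon$ on $[1+\varepsilon,\infty)$. As $\varepsilon\to0$,

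$$\Lambda\longrightarrow-\int_0^1h\,dr=\frac1\pi\log n+O(1).$$

4) Use Proposition 4.2 with $d=2$, $v_1=1$ and $v_2=-\zeta$, where $\zeta$ attains the maximum defining $\gamma_\ell$. Here $a_1=1/\delta$ and $a_2=\delta$. Dominated convergence gives

$$\int_0^\infty\lambda h\,dr=\int_0^\infty\big[\lambda(\delta r)-(1+\zeta)\lambda(r/\delta)\big]e^{-r}dr\longrightarrow1-(1+\zeta)\ell.$$

Since $g(0)=-\zeta$, we get $\Lambda\to(1-\ell)\zeta-\ell\zeta^2=\gamma_\ell$, while $\|g\|_\infty\le1+O(\delta)$. ∎

In the example of case 2, the only source of time inconsistency is that different outputs are discounted exponentially at different rates. For every $t$ and $u$,

$$\int_t^T\mu u^2\,ds\le\mathbb K(t,0;u)\le(1+\kappa_0)\int_t^T\mu u^2\,ds.$$

For large $n$, the quadratic parts of all the players' costs can thus agree with one time-consistent functional up to a factor arbitrarily close to $1$, while almost no initial state at time $0$ admits an equilibrium.

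Theorems 3.3 and 4.4 together give the critical gains.

**Corollary 4.5.** Fix $n\ge3$, and consider problems satisfying (Q1)–(Q3), with arbitrary horizon and control dimension.

1) For the class defined by (Q4′),
$$\frac1{n-1/2}\le\kappa^*\le\frac1{n-2}.$$

2) For the class defined by (Q4),
$$\frac1{\sqrt{2n+1/2}}\le\kappa^*\le\frac1{\sqrt{n-2}}.$$

3) For the class of problems that are $\lambda$-discounted for some nonincreasing $\lambda$,
$$\frac1{\kappa^*}=\frac1\pi\log n+O(1).$$

4) For the class of $\lambda$-discounted problems with a fixed convex subexponential $\lambda$ of limit $\ell<1$, one has $\kappa^*=1/\gamma_\ell$. In particular, $\kappa^*=1$ for $\lambda(r)=(1+ar)^{-p}$ with any $a,p>0$.
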